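# Consensus Has Memory: Decentralized Training of Normalized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2021) observed that the consensus distance matters most in the initial phase of decentralized training, and advised spending communication there. In the standard theory, however, gossip forgets early disagreement geometrically fast. We show that this forgetting fails for scale-invariant losses, the usual model of networks with normalization layers.

For i.i.d. data, we characterize the periodic gossip schedules on which decentralized SGD always recovers consensus. The criterion is combinatorial and independent of the spectral gap. Among fixed symmetric mixing matrices, only All-Reduce meets it. On every schedule that violates it, disagreement can sustain itself forever, even as the learning rate decays to zero. Conversely, one initial All-Reduce phase, whose length depends on neither the learning rate nor the horizon, secures the centralized rate on every schedule. For heterogeneous data we find the threshold at which such a phase stops sufficing, and the critical consensus distance for continued control, with its sharp constant.

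## 1 Introduction

Decentralized SGD (D-SGD) replaces exact averaging by gossip, so the nodes hold different models. Kong et al. (2021) measure the difference by the *consensus distance* $\Xi_t$. In their experiments, a large distance in the initial phase causes a gap that longer training does not close. Controlling that phase alone recovers centralized performance.

Their analysis gives the initial phase no such lasting role. Its basic recursion is
$$\Xi_{t+1}^2\le(1-p/2)\,\Xi_t^2+O(\gamma^2),$$
where $p$ measures mixing, $\gamma$ is the stepsize, and the hidden constant involves the gradient norms. With bounded gradients, the past is forgotten and learning rate decay restores consensus.

Their vision experiments use ResNets, whose normalization layers make the loss invariant to the scale of most weights. The effective stepsize is then $\gamma/\|x\|^2$. Averaging models that disagree reduces their norm, which raises the effective stepsize and can create more disagreement. We therefore ask:

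> On a normalized model, does gossip eventually repair an early loss of consensus? If consensus is protected early, does it then maintain itself?

**Table 1.** Long-run behavior of D-SGD on scale-invariant losses with an arbitrary constant stepsize. The terms are defined in Section 3.

| Data and mixing | Without control | After a bounded All-Reduce phase |
|---|---|---|
| i.i.d., synchronizing schedule | reaches consensus | centralized rate |
| i.i.d., any other schedule | can fail forever | centralized rate |
| heterogeneous, $\psi<0$ at critical points | fails almost surely | fails almost surely |

We (i) classify the schedules that always repair disagreement under i.i.d. data (Theorem 3.2). We (ii) prove that a bounded initial phase suffices on every schedule (Theorem 3.3). We (iii) locate the heterogeneity threshold beyond which no finite phase suffices (Theorems 3.3 and 3.4). Finally, we (iv) determine the critical consensus distance for normalized models (Proposition 3.5).

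## 2 Related Work

### 2.1 Decentralized Learning

Convergence rates for D-SGD are given by Lian et al. (2017) and Koloskova et al. (2020), and were recently sharpened by Takezawa et al. (2026). These results assume globally smooth losses, and topology affects only their lower-order terms. A nonconstant scale-invariant loss is not globally smooth, and we find that topology can then decide whether training converges at all.

Zhu et al. (2023) and Wang and Johansson (2026) study disagreement as a regularizer. The latter weaken gossip to keep disagreement from vanishing with the learning rate. Ying et al. (2021) and Takezawa et al. (2023) study schedules that average exactly in finite time. Our criterion is strictly stronger than that property.

### 2.2 Normalization and the Critical Learning Phase

Critical learning periods were documented by Achille et al. (2019). The effective stepsize of normalized layers appears in van Laarhoven (2017) and Hoffer et al. (2018). The closest theorem to ours is the centralized *auto rate-tuning* result of Arora et al. (2019), recalled below. Li and Arora (2020) relate stepsize schedules to rescalings of the weights, and Lobacheva et al. (2021) study periodic behavior caused by weight decay.

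In federated learning, Hsieh et al. (2020) report failures of batch normalization on skewed data, and Du et al. (2022) discuss scale invariance. We know of no earlier convergence criterion for gossip in this setting.

Our partitions are related to indistinguishability in anonymous networks (Angluin, 1980) and to synchrony patterns in coupled cell networks (Stewart et al., 2003). Appendix B uses the perturbed Lyapunov function method (Kushner and Yin, 2003).

## 3 Theoretical Understanding

We study optimization by SGD without momentum or weight decay. The proofs are in the appendices.

### 3.1 Notation and Setting

There are $n\ge2$ nodes minimizing $f=\frac1n\sum_if_i$, where $f_i(x)=\mathbb E F_i(x,\xi_i)$. Each $\xi_i$ takes finitely many values, and samples are independent across nodes and steps. The data are *i.i.d.* if all nodes have the same loss and sampling distribution.

Let $X_t,G_t\in\mathbb R^{d\times n}$ have the local models and their stochastic gradients as columns. With deterministic stepsizes $\gamma_t>0$,
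$$X_{t+1}=(X_t-\gamma_tG_t)W_t.\tag{D-SGD}$$
All-Reduce is the matrix $J=\frac1n\mathbf 1\mathbf 1^\top$. For $d\times n$ matrices we use the inner product $\langle X,X'\rangle=\frac1n\operatorname{tr}X^\top X'$ and its norm. Thus $\Xi_t=\|X_t(I-J)\|$.

**Assumption 1 (Mixing schedule).** The matrices $W_t$ are doubly stochastic and $H$-periodic, and $\|W_0\cdots W_{H-1}-J\|_2<1$.

**Assumption 2 (Scale invariance).** Each $F_i(\cdot,\xi)$ is $C^2$ on $\mathbb R^d\setminus\{0\}$, and $F_i(cx,\xi)=F_i(x,\xi)$ for all $c>0$.

**Assumption 3 (Nonvanishing noise).** For every node $i$ and unit vector $\theta$,
$$\sigma_i^2(\theta):=\mathbb E\|\nabla F_i(\theta,\xi_i)-\nabla f_i(\theta)\|^2>0.$$

Let $B$ and $L$ bound the sample gradients and Hessians on the unit sphere. At the origin we define every sample gradient to be one fixed nonzero vector. Put $f^\star=\min f$ and $\Delta=\max f-f^\star$.

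Noise and diversity are measured by
$$\sigma^2(\theta)=\tfrac1n\textstyle\sum_i\sigma_i^2(\theta),\qquad D(\theta)=[\nabla f_i(\theta)-\nabla f(\theta)]_{i=1}^n,\qquad\zeta(\theta)=\|D(\theta)\|.$$
We write $\underline\sigma$ and $\bar\sigma$ for the minimum and maximum of $\sigma$ on the sphere, and $\bar\zeta$ for the maximum of $\zeta$.

For the average model $\bar x_t$, define
$$r_t=\|\bar x_t\|,\qquad\theta_t=\bar x_t/r_t,\qquad\eta_t=\gamma_t/r_t^2,\qquad\rho_t=\Xi_t/r_t,$$
with $\eta_t=\rho_t=\infty$ if $r_t=0$. Here $\eta_t$ is the *effective stepsize* and $\rho_t$ is the *relative consensus distance*. Shrinking all models by a common factor reduces $\Xi_t$ without changing any loss, so $\rho_t$ is the meaningful distance.

### 3.2 Consensus Without Control

Centralized training tolerates every stepsize.

**Theorem 3.1 (Arora et al., 2019).** *Under Assumption 2, centralized SGD with $\gamma_t=\gamma(t+1)^{-a}$, for any $\gamma>0$ and $0\le a\le\frac12$, satisfies $\min_{t<T}\mathbb E\|\nabla f(\theta_t)\|^2=\tilde O(T^{-1/2})$.*

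To describe which networks share this robustness, we define partitions $\mathcal P_t$ of the nodes. Let $\mathcal P_0$ consist of singletons. Put $j$ and $j'$ in the same block of $\mathcal P_{t+1}$ exactly when
$$\sum_{i\in A}(W_t)_{ij}=\sum_{i\in A}(W_t)_{ij'}\qquad\text{for every block }A\in\mathcal P_t.\tag{1}$$
If all nodes apply the same map between gossip steps, then nodes in one block of $\mathcal P_t$ hold the same model at time $t$. We call the schedule **synchronizing** if some $\mathcal P_t$ has a single block.

**Theorem 3.2 (Which networks forget).** *Fix a schedule satisfying Assumption 1.*

*(a) Suppose it is synchronizing. For every i.i.d. problem satisfying Assumptions 2–3, every constant stepsize and every initial state, almost surely*
$$\rho_t=O(t^{-1/2})\qquad\text{and}\qquad\liminf_t\|\nabla f(\theta_t)\|=0.$$

*(b) Suppose it is not synchronizing, and let $\delta>0$. There are an i.i.d. problem satisfying Assumptions 2–3, a unit vector $e_0$, and constants $c,t_1>0$ with the following property. For any stepsizes with $|\gamma_{t+1}/\gamma_t-1|\le c$ for all $t$, start all nodes at $\sqrt{\gamma_0}\,e_0$. Then, with probability at least $1-\delta$,*
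$$\rho_t\ge c,\qquad\eta_t\ge c,\qquad\|\nabla f(\theta_t)\|\ge c\qquad\text{for all }t\ge t_1.$$

Part (b) covers constant stepsizes, polynomial decay $\gamma_0(1+t/t_*)^{-a}$ with large $t_*$, and slow exponential decay. The norm shrinks like $\sqrt{\gamma_t}$, which cancels the decay.

The proof constructs an attracting periodic orbit on which gradient steps restore exactly the norm that gossip removes. Sampling noise in the first step sends the nodes toward this orbit.

### 3.3 Controlling the Consensus Distance

Near consensus, one function governs the norm. Define
$$R_t=\sum_{s\ge1}(W_t\cdots W_{t+s-1}-J),\qquad R=\frac1H\sum_{t=0}^{H-1}R_t,$$
$$\psi(\theta)=\frac{\sigma^2(\theta)}n-2\langle D(\theta)R,D(\theta)\rangle.\tag{2}$$
The first term is the growth caused by noise. The second is the effect of averaging heterogeneous models. Let $\psi_-$ and $\psi_+$ be the minimum and maximum of $\psi$ over the critical points of $f$ on the sphere.

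**Theorem 3.3 (An initial phase suffices).** *Let Assumptions 1–3 hold with $\psi_->0$, and let $\delta>0$. There are $T_0$ and $C$, independent of the stepsize and initial point, with the following property.*

*From a common nonzero point, run $T_0$ All-Reduce steps and then D-SGD, with any constant stepsize. Count time from the switch. On an event $\mathcal E$ of probability at least $1-\delta$, for all $t\ge0$,*
$$\tfrac12\eta_0^{-2}+\psi_-t\le\eta_t^{-2}\le2\eta_0^{-2}+3\psi_+t,\qquad\rho_t\le C\eta_t.\tag{3}$$
*Moreover, as $T\to\infty$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t=T}^{2T-1}\|\nabla f(\theta_t)\|^2\Big]\le\Big(2\Delta+\frac{4L\bar\sigma^2}{n\psi_-}\Big)\sqrt{\frac{6\psi_+}T}+O\Big(\frac1T\Big).\tag{4}$$

For i.i.d. data, $\psi=\sigma^2/n>0$. The leading term of (4) is then of order $1/\sqrt{nT}$ and depends on neither the schedule nor the stepsize.

Thus, on the problem of Theorem 3.2(b), changing the communication in finitely many steps turns permanent failure into convergence with linear speedup. The sign of $\psi$ marks the limit of this remedy.

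**Theorem 3.4 (No finite phase suffices).** *Let Assumptions 1–3 hold with $\psi_+<0$. There is $c>0$ such that, for every initial state and all nonincreasing stepsizes with $\sum_t\gamma_t^2=\infty$, almost surely $\limsup_t\rho_t\ge c$.*

This includes every stepsize sequence in Theorem 3.1. In this regime, control must continue throughout training. A *controller* chooses each doubly stochastic $W_t$ using the past and the current gradients, and is not bound by Assumption 1.

**Proposition 3.5 (Critical consensus distance).** *Let Assumptions 2–3 hold with $\bar\zeta>0$, and fix $\kappa\in(0,1)$. For a constant stepsize $\gamma$, put*
$$\Gamma_t=\frac{\gamma\,\underline\sigma^2}{2n\,\bar\zeta\,r_t}.$$

*(a) Suppose a controller maintains $\Xi_t\le(1-\kappa)\Gamma_t$ after the initial phase. Then the conclusions of Theorem 3.3 hold with $\psi_-$ replaced by $\kappa\underline\sigma^2/n$ and $\psi_+$ by $2\bar\sigma^2/n$.*

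*(b) For every $n\ge3$ there are a problem, a constant $c>0$, and a controller that maintains $\Xi_t\le(1+\kappa)\Gamma_t$, yet gives $\limsup_t\eta_t\ge c$ almost surely for every $\gamma$ and every common initial point.*

The critical distance of Kong et al. permits $\rho_t$ of order $\sqrt{\eta_t}$, which is enough for descent at the current norm. Keeping the effective stepsize small requires, in the worst case, the stricter order $\eta_t$.

## 4 Inspecting Common Topologies

**Fixed graphs.** A synchronizing schedule satisfies $W_0\cdots W_{t-1}=J$ for some $t$. For a fixed symmetric $W$, this forces $W=J$. Theorem 3.2(b) therefore applies to all sparse rings, tori and expanders with symmetric weights, with any fixed number of gossip steps per iteration.

**One-peer exponential graphs.** Let $S$ be the cyclic shift, and let $W_t=\frac12(I+S^{2^j})$ with $j=t\bmod\lceil\log_2n\rceil$. This schedule is synchronizing exactly when $n$ is a power of two.

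If $n=2^k$, every step preserves the property that nodes $2^{j+1}$ apart share a block, and step $j$ halves this spacing. So there is one block after at most $k$ periods. If $n$ has an odd factor $q>1$, the Fourier vector of a primitive $q$-th root of unity has a nonzero eigenvalue at every step. Then no product equals $J$.

**Finite-time averaging is not enough.** Let $a=(1,2,-3)^\top$ and $b=(5,-4,-1)^\top$, and alternate
$$W_0=J+aa^\top/100,\qquad W_1=J+bb^\top/100.$$
Then $W_0W_1=J$. But each matrix has distinct columns, so every $\mathcal P_t$ consists of singletons.

**Repeated gossip with heterogeneous data.** Use $k$ steps of a symmetric $W$ per iteration, and let $\beta=\|W-J\|_2$. Diagonalizing gives
$$\langle DR,D\rangle\le\zeta^2\,\frac{\beta^k}{1-\beta^k}.$$
Hence $\psi>0$ wherever $\beta^{-k}>1+2n\zeta^2/\sigma^2$. This condition is also necessary when the rows of $D$ lie in an eigenspace with eigenvalue $\beta$. Lowering the learning rate does not relax it.

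## 5 Impact on Practice

Theorems 3.2 and 3.3 support the advice to prioritize early communication in the data-center setting. Theorem 3.4 shows that the advice need not carry over to heterogeneous data.

They also show that $\Xi_t$ should be read together with the weight norm. In Theorem 3.2(b), $\Xi_t$ tends to zero whenever $\gamma_t$ does, although the angles between the models persist. The identity
$$r_t^2+\Xi_t^2=\tfrac1n\textstyle\sum_i\|x_{i,t}\|^2$$
provides the missing normalization at the cost of one scalar All-Reduce.

The results have limits:

- The model treats all parameters as one smooth scale-invariant block.
- The loss in Theorem 3.2(b) is a high-dimensional worst-case construction, and abrupt stepsize drops are not covered there.
- The waiting time in Theorem 3.2(a) may be very long.
- A later All-Reduce phase also restores convergence, by Theorem 3.3. We do not explain the loss of test accuracy that Kong et al. find even after later centralized phases.

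## 6 Conclusion

Normalization gives consensus a memory, because disagreement changes the norm and the norm sets the effective stepsize. With i.i.d. data, exactly the synchronizing schedules always escape this feedback, and a bounded centralized phase protects all other schedules. With heterogeneous data, the sign of (2) decides whether that protection lasts.

## Appendix A. Proof of Theorem 3.2

Scale invariance gives
$$\langle x,\nabla F(x)\rangle=0,\qquad\nabla F(cx)=c^{-1}\nabla F(x),\qquad\nabla^2F(x)\,x=-\nabla F(x).\tag{5}$$

### A.1 Synchronizing schedules

Start from any state at a time divisible by $H$, and let $\mathcal P_{t_*}$ have one block. If all nodes draw the same sample in each of the next $t_*$ steps, then induction using (1) shows that they reach exact consensus. One more common sample moves them off the origin if necessary.

At every $\theta$, some sample has $\|\nabla F(\theta,\xi)\|^2\ge\underline\sigma^2$. If all nodes draw it, consensus persists. By (5), $r^2$ is multiplied by at least $1+\eta^2\underline\sigma^2$, so $\eta^{-2}$ increases by at least $2\underline\sigma^2$.

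A bounded number of prescribed draws therefore leads from any state to $\rho=0$ and $\eta\le\varepsilon_0$, where $\varepsilon_0$ comes from Lemma B.2 with $\delta=\frac12$. These draws have probability bounded below, since the sample space is finite. That lemma and Fatou's lemma then give both conclusions with conditional probability at least $\frac12$.

The conditional probability of the desired event is thus bounded below at all times $kH$. By Lévy's zero–one law, the event has probability one. ∎

### A.2 Schedules that are not synchronizing

We use the following interpolation fact. Let $x\ne0$, let $g\perp x$, and let $M$ be symmetric with $Mx=x+g$. Then there is a smooth scale-invariant function, supported in an arbitrarily narrow cone around $x$, with gradient $g$ and Hessian $I-M$ at $x$.

To construct it, assign the value $\langle g,y\rangle+\frac12y^\top(I-M)y$ to $x+y$ for $y\perp x$. Multiply by a cutoff equal to one near $y=0$, and extend by scale invariance. The tangential derivatives are as required, and (5) determines the rest.

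**Step 1: Treat all first draws together.** Each sample will carry a uniform label in $\{1,\dots,m\}$, where $m\ge n^2/\delta$. With probability at least $1-\delta$, the labels drawn in the first step are distinct.

Take one copy of the network for each assignment of distinct labels to the nodes, and let $W_t$ act separately on each copy. Partition the nodes of all copies by label to obtain $\mathcal Q_0$. Define $\mathcal Q_{t+1}$ from $\mathcal Q_t$ by (1). By induction, $\mathcal Q_t$ restricts to $\mathcal P_t$ on each copy. So every copy always meets at least two blocks.

Let $\mathcal V_t$ be the space of row vectors that are constant on the blocks of $\mathcal Q_t$. Then $\mathcal V_tW_t\subseteq\mathcal V_{t+1}$.

There are finitely many partitions, so $(\mathcal Q_t,\,t\bmod H)$ is periodic from some time $t_0\ge1$. Let $N\ge4$ be a large multiple of its period. In Steps 2–4, times $t\ge t_0$ are read modulo $N$.

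**Step 2: Meet the orthogonality constraints.** A *track* is an element $u\in\prod_t\mathcal V_t$. It represents one coordinate of the models after each gradient step. Before the step, that coordinate equals $v_t=u_{t-1}W_{t-1}$. Its contribution to the inner product of model and gradient is the *defect*
$$\operatorname{def}(u)_t=v_t\odot(v_t-u_t)\in\mathcal V_t,$$
where $\odot$ is the entrywise product.

**Lemma A.1.** *For large $N$, every element of $\prod_t\mathcal V_t$ is a finite sum of defects.*

*Proof.* We first find a sum of defects whose total over times and nodes is negative on every copy.

For a block $A\in\mathcal Q_{t_0}$, let $b$ be $\mathbf 1_A$ minus its mean on each copy. The vector of these means is the limit of $\mathbf 1_A$ under whole periods of gossip. It therefore lies in $\mathcal V_{t_0}$, and so does $b$. Define
$$u_{t_0}=b,\qquad u_t=2bW_{t_0}\cdots W_{t-1}\quad(t_0<t<t_0+N).$$
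The defect at time $t_0+1$ is $-(bW_{t_0})\odot(bW_{t_0})$. At time $t_0$ it tends to zero as $N\to\infty$, and at all other times it vanishes.

Each copy meets two blocks of $\mathcal Q_{t_0+1}$, so $bW_{t_0}$ is nonzero on that copy for some $A$. For large $N$, summing over $A$ gives the required negative totals.

The finite sums of defects form a convex cone. If it is not the whole space, there is a nonzero $\lambda\in\prod_t\mathcal V_t$ such that
$$q(u):=\sum_t\lambda_t\cdot\operatorname{def}(u)_t\ge0\qquad\text{for every track }u.$$
For all real $s$,
$$q(\mathbf 1+su)=s\sum_t\lambda_t\cdot(v_t-u_t)+s^2q(u),$$
so the linear term vanishes. Taking $u=\lambda$ gives $\sum_t\lambda_{t+1}\cdot(\lambda_tW_t)=\sum_t|\lambda_t|^2$. Consequently,
$$\sum_t|\lambda_{t+1}-\lambda_tW_t|^2=\sum_t\big(|\lambda_tW_t|^2-|\lambda_t|^2\big)\le0.$$
Thus $\lambda_{t+1}=\lambda_tW_t$. By periodicity and Assumption 1, $\lambda$ is constant in time and on each copy.

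The set $E=\{\lambda<0\}$ is therefore a union of copies and, at each time, a union of blocks. The track equal to $\mathbf 1_E$ at $t_0$ and zero otherwise has $q=\sum_{i\in E}\lambda_i$. So $E$ is empty.

Now $\lambda$ is nonnegative, nonzero and constant on copies. It pairs negatively with the sum of defects constructed above, which is a contradiction. ∎

**Step 3: Build the orbits.** Use the following tracks as coordinates:

1. The constant track $\mathbf 1$, with basis vector $e_0$.
2. A clock, common to all nodes, with basis vector $e_{\rm c}$. It has $v_{t_0+1}=1$, $v_{t_0+2}=2$, and $v_t=0$ otherwise, with $u_t=v_{t+1}$.
3. For each $t$ and $A\in\mathcal Q_t$, a marker track equal to $\mathbf 1_A$ at time $t$ and zero otherwise.
4. Finitely many tracks that cancel the total defect of the others, supplied by Lemma A.1.

Also add zero coordinates with basis vectors $e_{t,A}$, for $0\le t<t_0$ and $A\in\mathcal Q_t$. These are used in Step 5.

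For each time and block we obtain a point $x$ from the $v$'s and a point $z$ from the $u$'s. The vector $g=x-z$ is orthogonal to $x$, because the total defect is zero. It is nonzero because of the markers.

At time $t$, the nonzero marker coordinates of $x$ all belong to time $t-1$ and sum to one. By (1), they distinguish the blocks of $\mathcal Q_t$. Every point has $e_0$-coordinate one, so distinct pairs of time and block give distinct rays.

**Step 4: Make the orbits attract.** At each orbit point, put $\mu=x+g=2x-z$, so that $\langle\mu,x\rangle=\|x\|^2$. With $\ell=e_{\rm c}/2$, choose
$$M=\begin{cases}\mu\ell^\top+\ell\mu^\top-\|x\|^2\ell\ell^\top&\text{at time }t_0+2,\\ \mu\mu^\top/\|x\|^2&\text{at all other times.}\end{cases}$$
In both cases $Mx=\mu$, since $\langle\ell,x\rangle=1$ at time $t_0+2$.

Interpolation in disjoint cones gives a smooth scale-invariant $h$ such that the map $x\mapsto x-\nabla h(x)$ has value $z$ and Jacobian $M$ at every orbit point. Each copy now carries a periodic orbit of noiseless D-SGD with stepsize one.

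We also arrange that $\nabla h\ne0$ at each of the finitely many average models on these orbits. This already holds if the average is an orbit point. Otherwise it lies on a different ray, and one more cone suffices.

The clock coordinate of $\mu$ is $2v_t-v_{t+1}$, which vanishes at times $t_0+1$ and $t_0+3$. So $\mu\perp\ell$ at those times. For any nodes $i,j,k$, it follows that
$$\mu_{k,t_0+3}^\top M_{j,t_0+2}\,\mu_{i,t_0+1}=0,\qquad\text{hence}\qquad M_{k,t_0+3}M_{j,t_0+2}M_{i,t_0+1}=0.$$
Every block of the derivative of these three D-SGD steps is a linear combination of such products. The period map from time $t_0+1$ therefore has derivative zero at the orbit.

This map sends every sufficiently small ball around the orbit state into the concentric ball of half the radius. Fix such a ball for each copy. Choose it small enough that $\rho$, $\eta$ and $\|\nabla h(\theta)\|$ stay bounded away from zero throughout a period.

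**Step 5: Enter from a common point.** Start all nodes at $e_0$. For $0\le t<t_0$, let the gradient step move block $A\in\mathcal Q_t$ from $x$ to $x+\varepsilon e_{t,A}$. This displacement is orthogonal to $x$, because that coordinate has not yet been used. As in Step 3, the points at times $1,\dots,t_0$ lie on distinct rays for distinct pairs of time and block, and none is on the ray of $e_0$.

At time $t_0$, let $z$ be the orbit's post-gradient point for the block, and move $x$ to
$$z+\frac{\langle x,x-z\rangle}{\|x\|^2}\,x.$$
This displacement is also orthogonal to $x$. As $\varepsilon\to0$, we have $x\to e_0$, and the new point tends to $z$ because $\langle e_0,z\rangle=1$. For small $\varepsilon$, each copy thus lands in the inner half of its ball.

Add narrow cones to $h$ that realize the steps at times $1,\dots,t_0$. They lie near $e_0$, away from the orbits and their averages, and can be chosen so that $h=0$ on a neighborhood of $e_0$. Realize the first step for label $j$ by a function $h_j$ supported in a still narrower cone around $e_0$.

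**Step 6: Add noise and vary the stepsize.** Define
$$F(x,(j,\xi))=h(x)+h_j(x)+\sigma_0\frac{\langle\xi,x\rangle}{\|x\|},$$
where $\xi$ is an independent uniform signed basis vector and $\sigma_0>0$. Assumptions 2–3 hold, and $f=h$ near the orbits and their averages.

By (5), the rescaled state $\tilde X_t=X_t/\sqrt{\gamma_t}$ satisfies
$$\tilde X_{t+1}=\sqrt{\gamma_t/\gamma_{t+1}}\,\big(\tilde X_t-\nabla F(\tilde X_t)\big)W_t.$$
For small $\sigma_0$ and $c$, this is a uniformly small perturbation of the dynamics above. By continuity, whenever the first labels are distinct, the state enters its ball at time $t_0+1$ and returns to it after every period. This holds for all later samples.

The quantities $\rho_t$, $\eta_t$ and $\theta_t$ are determined by $\tilde X_t$, so the three lower bounds follow after decreasing $c$. ∎

## Appendix B. Dynamics of the Norm

Write $\mathbb E_t$ for expectation given the history before the samples of step $t$. For any process $Z_t$, write $\partial Z=Z_{t+1}-Z_t$. The constants in this appendix do not depend on the stepsizes or the state.

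### B.1 One-step estimates

We drop the index $t$ where possible. Put $U=X(I-J)/r$ and $\hat G=rG$, and let $\hat g$ be the mean column of $\hat G$. The columns of $\hat G$ are $\nabla F_i(\theta+u_i,\xi_i)$, where $u_i$ are the columns of $U$. Then
$$\bar x_{t+1}=r(\theta-\eta\hat g),\qquad r_{t+1}U_{t+1}=r(U-\eta\hat G)(W_t-J).\tag{6}$$
By (5), $\langle\theta,\hat g\rangle=-\langle U,\hat G\rangle$. Hence
$$r_{t+1}^2=r^2\big(1+2\eta\langle U,\hat G\rangle+\eta^2\|\hat g\|^2\big).\tag{7}$$

Suppose $\eta+\rho\le\min\{1/(2\sqrt n),1/(4B)\}$. The segments from $\theta$ to $\theta+u_i$ and to $\theta-\eta\hat g$ then stay at norm at least $\frac12$. There, gradients are bounded by $2B$ and Hessians by $4L$. Evaluating $f,D,\sigma$ at $\theta$, we get
$$\mathbb E_t\hat G=\nabla f\,\mathbf 1^\top+D+O(\rho),\qquad\mathbb E_t\|\hat g\|^2=\|\nabla f\|^2+\sigma^2/n+O(\rho).$$
Also $r_{t+1}/r=1+O(\eta(\eta+\rho))$ and $\theta_{t+1}=\theta+O(\eta)$.

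Square (7) and use $U\mathbf 1=0$ to obtain
$$\mathbb E_t\,\partial(r^4)=4\gamma r^2\langle U,D\rangle+2\gamma^2\big(\|\nabla f\|^2+\sigma^2/n\big)+O\big(\gamma r^2\rho^2+\gamma^2(\eta+\rho)\big).\tag{8}$$
Since $f(\theta_{t+1})=f(\theta-\eta\hat g)$, Taylor's formula gives
$$\gamma\,\mathbb E_t\,\partial\big(r^2(1+f-f^\star)\big)=-\gamma^2\|\nabla f\|^2+O\big(\gamma^2(\eta+\rho)\big).\tag{9}$$
If also $\rho=O(\eta)$ and $\eta\le1/(8L)$, Taylor's formula and Young's inequality give
$$\tfrac\eta2\|\nabla f\|^2\le f(\theta_t)-\mathbb E_tf(\theta_{t+1})+2L\eta^2\bar\sigma^2/n+O(\eta^3).\tag{10}$$
Estimates (8)–(10) hold for every controller.

### B.2 The drift lemma

For $U\mathbf 1=0$, define $|U|_t^2=\sum_{s\ge0}\|UW_t\cdots W_{t+s-1}\|^2$. By Assumption 1, this norm is equivalent to $\|U\|$, uniformly in $t$. So for some $\beta_0<1$,
$$|UW_t|_{t+1}^2=|U|_t^2-\|U\|^2\le\beta_0^2|U|_t^2.\tag{11}$$
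Set
$$K_t=\langle U_t(I+R_t),D(\theta_t)\rangle,\qquad K'_t=\Big\langle D(\theta_t)\sum_{s<t}(R_s-R),\,D(\theta_t)\Big\rangle,$$
$$P_t=1+f(\theta_t)-f^\star+|U_t|_t^2,$$
$$V_t^\pm=r_t^4+4\gamma_tr_t^2K_t+4\gamma_t^2K'_t\pm a\gamma_tr_t^2P_t.$$
Here $K_t=O(\rho_t)$, and $K'_t=O(1)$ by periodicity.

**Lemma B.1.** *For every $\alpha>0$ there are $a,\varepsilon>0$ such that, if $\eta_t+\rho_t\le\varepsilon$ and $\gamma_{t+1}\le\gamma_t$, then*
$$\mathbb E_t\,\partial V^+\le2(\psi_++\alpha)\gamma_t^2,\qquad\mathbb E_t\,\partial V^-\ge2(\psi_--\alpha)\gamma_t^2.$$
*At times $t$ and $t+1$, moreover, $V^-\le r^4\le V^+$ and $V^\pm=r^4(1+O(a\eta))$.*

*Proof.* First let $\gamma_{t+1}=\gamma_t$. Use (6), the identity $R_t=(W_t-J)(I+R_{t+1})$, and $\mathbf 1^\top R_t=0$. Up to errors $O(\gamma^2(\eta+\rho))$,
$$\gamma\,\mathbb E_t\,\partial(r^2K)=-\gamma r^2\langle U,D\rangle-\gamma^2\langle DR_t,D\rangle,$$
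$$\gamma^2\,\partial K'=\gamma^2\langle D(R_t-R),D\rangle.$$
By (9) and (11), up to the same error,
$$\gamma\,\mathbb E_t\,\partial(r^2P)=-\gamma^2\|\nabla f\|^2-\gamma r^2\rho^2.$$

Combine these with (8). The terms $\langle U,D\rangle$ cancel. For large $a$, the term $a\gamma r^2\rho^2$ absorbs the error $O(\gamma r^2\rho^2)$. What remains is
$$\pm\,\mathbb E_t\,\partial V^\pm\le2\gamma^2\Big[\pm\psi(\theta)-\big(\tfrac a2-1\big)\|\nabla f(\theta)\|^2+O\big(a(\eta+\rho)\big)\Big].$$
By continuity and compactness, for large $a$ the first two terms in the bracket sum to at most $\pm\psi_\pm+\alpha/2$ on the whole sphere. Choose $\varepsilon$ so that the error is at most $\alpha/2$.

Finally, at a fixed state, the derivative of $\pm V^\pm$ with respect to $\gamma$ is $r^2(aP\pm4K\pm8\eta K')$. This is nonnegative for large $a$ in the region considered. Lowering the stepsize therefore preserves both inequalities. Comparing with $\gamma=0$ gives $V^-\le r^4\le V^+$, and the last estimate follows from the definition. ∎

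### B.3 Proof of Theorem 3.3

**Lemma B.2.** *Let $\psi_->0$ and $\delta>0$. There is $\varepsilon_0>0$ such that constant-stepsize D-SGD, started at any point of the schedule with $\rho_0=0$ and $\eta_0\le\varepsilon_0$, satisfies (3) on an event of probability at least $1-\delta$, and (4) holds for that event.*

*Proof.* Apply Lemma B.1 with $\alpha=\psi_-/4$. Let $\tau$ be the first time that $\eta_t+\rho_t>\varepsilon$.

Put $y_t=r_t^2|U_t|_t$. For $t<\tau$, equations (6) and (11) give
$$y_{t+1}\le(1+O(\varepsilon^2))(\beta_0y_t+O(\gamma)).$$
For small $\varepsilon$ this yields $y_t=O(\gamma)$. Hence $\rho_t\le C\eta_t$ for all $t\le\tau$.

It follows that the processes $V^\pm/\gamma^2$, stopped at $\tau$, have bounded increments. Apply Azuma's inequality and sum over $t$. Except with probability $O(e^{-c/\eta_0^2})$, both martingale parts have absolute value at most
$$\tfrac14\eta_0^{-2}+\tfrac12\psi_-t\qquad\text{for all }t.$$
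For small $\eta_0$, the initial values lie in $[\frac34\eta_0^{-2},\frac54\eta_0^{-2}]$. Lemma B.1 now gives (3) for all $t\le\tau$. If $\tau$ were finite, we would have $\eta_\tau+\rho_\tau\le\sqrt2(1+C)\eta_0\le\varepsilon$. So $\tau=\infty$ on this event.

For (4), sum (10) over the times $T\le t<2T$ before the first violation of (3), and take expectations. The loss terms telescope to at most $\Delta$. At these times,
$$(2\eta_0^{-2}+6\psi_+T)^{-1/2}\le\eta_t\le(\psi_-T)^{-1/2}.$$
The remaining terms therefore sum to at most $2L\bar\sigma^2/(n\psi_-)+O(T^{-1/2})$. Using the lower bound on $\eta_t$ proves (4). ∎

During the All-Reduce phase, $U=0$, so (7) gives $\eta_{t+1}^{-2}\ge\eta_t^{-2}+2\|\hat g_t\|^2$. The variables $\|\hat g_t\|^2$ are bounded and have conditional mean at least $\underline\sigma^2/n$.

By Azuma's inequality, $\eta^{-2}\ge T_0\underline\sigma^2/n$ at the switch, with probability tending to one as $T_0\to\infty$. This is uniform in the stepsize and initial point. Apply Lemma B.2 with $\delta/2$. The state at the switch takes finitely many values, so the remainder in (4) is still $O(1/T)$ after averaging over it. ∎

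### B.4 Proof of Theorem 3.4

Apply Lemma B.1 with $\alpha=|\psi_+|/2$. Suppose $\eta_s+\rho_s\le\varepsilon$, and let $\tau$ be the next time this fails. Since $V^+\ge0$ through time $\tau$,
$$|\psi_+|\,\mathbb E_s\sum_{s\le t<\tau}\gamma_t^2\le V_s^+.$$
Thus $\tau<\infty$ almost surely, and $\eta_t+\rho_t>\varepsilon$ infinitely often.

Consider the event that $\rho_t\le c$ eventually, where $c\le\varepsilon/2$. On it, $\eta_t>\varepsilon/2$ infinitely often. For small $\varepsilon$, a step with $\eta_t+\rho_t\le\varepsilon$ at most doubles $\eta_t$. Some matrix in each period differs from $J$, because $R\ne0$. Looking back fewer than $H$ steps, we find infinitely many $t$ with
$$W_t\ne J,\qquad\eta_t\ge2^{-H}\varepsilon,\qquad\rho_t\le c.$$

At such a time, independence and Assumption 3 bound $\mathbb E_t\|\hat G(W_t-J)\|^2$ away from zero. This norm is also at most $2B$. So it exceeds a constant $b>0$ with conditional probability bounded below. When it does, (6) gives
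$$\rho_{t+1}\ge\frac{b\eta_t-c}{1+2B\eta_t}.$$
The right side increases with $\eta_t$, and it exceeds $c$ at $\eta_t=2^{-H}\varepsilon$ if $c$ is small. By the conditional Borel–Cantelli lemma, the event under consideration has probability zero. ∎

### B.5 Proof of Proposition 3.5

**(a)** The constraint gives $\rho_t=O(\eta_t)$ and
$$|4\gamma r^2\langle U,D\rangle|\le2(1-\kappa)\gamma^2\underline\sigma^2/n.$$
Take $V^-=r^4$ and $V^+=r^4+2\gamma r^2(1+f-f^\star)$. By (8) and (9),
$$\mathbb E_t\,\partial V^-\ge2\gamma^2\big(\kappa\underline\sigma^2/n-O(\eta)\big),\qquad\mathbb E_t\,\partial V^+\le2\gamma^2\big(2\bar\sigma^2/n+O(\eta)\big).$$
These replace Lemma B.1, and the constraint replaces the bound on $y_t$. The rest of Section B.3 is unchanged.

**(b)** Let $d=2$, fix $b\ne0$, and set
$$F_i(x,\xi)=\frac{\langle b+b_i+\xi,x\rangle}{\|x\|},\qquad b_i=\sqrt2\Big(\cos\frac{2\pi i}n,\ \sin\frac{2\pi i}n\Big).$$
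Let $\xi$ be $\sqrt2\,\sigma$ times a uniform signed basis vector. Then $\zeta(\theta)=1$ and $\sigma(\theta)=\sigma$ everywhere. Choose $\sigma>0$ so that $(1+\kappa/2)(1+\sqrt2\sigma)<1+\kappa$, and put
$$W=wI+(1-w)J,\qquad\frac w{1-w}=\Big(1+\frac\kappa2\Big)\frac{\sigma^2}{2n}.$$
For this matrix, $\psi=-\kappa\sigma^2/(2n)<0$.

The constraint reads $r_t\Xi_t\le y_*:=(1+\kappa)\gamma\sigma^2/(2n)$. The controller uses $W$ unless that would violate the constraint, in which case it uses $J$.

If $\eta_t\le\varepsilon$, then $\rho_t=O(\varepsilon)$. By (6), using $W$ gives
$$r_{t+1}\Xi_{t+1}\le(1+O(\varepsilon))\,w\big(y_*+\gamma(1+\sqrt2\sigma)\big).$$
By the choice of $\sigma$, this is less than $y_*$ for small $\varepsilon$, independently of $\gamma$. So the controller uses $W$ whenever $\eta_t\le\varepsilon$. The stopping argument at the start of Section B.4 then shows that $\eta_t>\varepsilon$ infinitely often, almost surely. ∎
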